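\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Ecl}{E^{\mathrm{cl}}}
\newcommand{\ind}{\mathcal{I}}

\begin{document}
\begin{center}
{\Large Exact Panel Lengths for Weighted Causal Effects\\[4pt] under Markov Feedback and Unmeasured Confounding}\\
\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Weighting methods for clustered data remove an unmeasured cluster-specific confounder by comparing conditionally independent units. When the units are successive periods of one individual, feedback destroys this independence. We determine exactly how many periods it costs to make up for the loss. Each individual follows a separate time-homogeneous Markov model with discrete outcomes and $S$ observed states, any of which may follow any other. Treatment is ignorable given the state and an unrestricted time-invariant confounder. Consider an individual causal effect that is a rational function of the response law, involves every state, and meets regularity conditions. Let $k$ be the smallest cluster size at which a weighted average of this effect is identified without feedback. We prove that a weighted average is identified from $T$ periods if and only if $T\ge S(k-1)+1$. At that length the weight is unique up to scale and nonnegative, and an explicit estimator is asymptotically normal. For the long-run contrast of two deterministic treatment regimes with unrestricted transitions, the threshold is $2S^2-S+1$. Below it, identification fails even if the contrast is known to be the same for everyone.
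\end{abstract}

\section{Introduction}

Panel data are clustered data in which the cluster is an individual and the units are periods. Examples are the visits of a patient, the years of a worker, and the production cycles of a barn. Stable traits such as frailty, ability or management are seldom recorded, and they may affect both treatments and outcomes. Panels also have a feature that ordinary clusters lack. The treatment and outcome of one period change the covariates of the next, which then influence the next treatment. This is called feedback.

Without feedback, small clusters can remove an unmeasured cluster-specific confounder. Skinner and D'Arrigo (2011) and He (2018) weight units by inverse treatment probabilities conditional on a sufficient statistic. The latter paper calls this inverse conditional probability weighting (ICPW) and leaves time-varying treatments as an open direction. Arkhangelsky and Imbens (2018) develop a related theory for exponential families. These methods drop clusters without treatment variation, so they estimate an average effect with nonnegative weights. The effects for movers in Chernozhukov et al.\ (2013) are of the same kind.

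With feedback, the main results for short panels are negative. Chamberlain (2022) shows that averages of heterogeneous coefficients can fail to be identified. Imai and Kim (2019) describe the conflict between fixed effects and causal dynamics. Bonhomme, Dano and Graham (2023) prove that, under unrestricted feedback, no number of periods identifies even a common logit coefficient. Bonhomme (2026) surveys the subject.

Positive results use longer panels or more structure. Blackwell and Yamauchi (2021) fit a parametric propensity score with fixed effects and let the panel length grow. Chamberlain (1985) and Honor\'e and Weidner (2020) eliminate fixed effects from dynamic logit models. The models closest to ours give each individual a separate Markov chain. Browning and Carro (2010) show that its transition probabilities have no unbiased estimator. Identification and estimation results are available when there are finitely many types of individuals (Kasahara and Shimotsu, 2009; Browning and Carro, 2014; Kausik et al., 2022; Ahn and Kasahara, 2026).

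We keep the time-homogeneous Markov structure and leave the distribution of types unrestricted. The confounder may change the treatment rule, the outcome law and the feedback in any way. Our main result is an exact conversion between clusters and panels. For a regular rational effect that involves all $S$ states, in a model where any state may follow any other,
\[
\text{minimal panel length}\;=\;S\times(\text{minimal cluster size}-1)+1 .
\]
Both minima refer to the identification of some weighted average of the effect. Sufficiency comes from a signed weighting of trajectories that makes one individual's periods act as independent units. Necessity comes from reversing time and comparing degrees of polynomials. We know of no earlier exact length for dynamic causal effects with unrestricted Markov heterogeneity.

Several ingredients are classical. The link between the degree of a functional and the sample size needed to estimate it is due to Halmos (1946). Looking for moment equations that hold for every type is the functional differencing of Bonhomme (2012). The expansion of a cofactor into paths and cycles goes back at least to Mason (1956). Lov\'asz and Winkler (1995) sample exactly from an unknown chain using an unbounded stopping time, whereas we use bounded time and signs. Our argument for constant effects adapts the linear independence argument of Chamberlain (2010).

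Section 2 sets out the model and two supporting theorems. Section 3 gives the estimator and the exact length, and Section 4 gives the limit distribution. Section 5 computes the length for standard effects. Section 6 discusses limitations. Proofs are collected in the Supplementary Materials.

\section{Basic Setup}

\subsection{Panel Data Structure and Assumptions}

We observe $m$ independent and identically distributed individuals and usually omit their index. In period $t$ an individual has a state $X_t\in\{1,\dots,S\}$, receives a treatment $A_t$ from a finite set with at least two levels, and has an outcome $Y_t$. The state may contain earlier treatments and outcomes. The \emph{record} of period $t$ is $O_t=(X_t,A_t,Y_t,X_{t+1})$. A panel of length $T$ consists of $O_1,\dots,O_T$. The unmeasured confounder $U$ takes values in an arbitrary space.

\begin{assumption}[Markov feedback]
Given $U$, $X_t$ and all earlier records, the law of $O_t$ depends only on $(U,X_t)$, and not on $t$.
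\end{assumption}

This law factors into a treatment rule $b_{xa}=P(A_t=a\mid X_t=x,U)$ and a \emph{response law} $\kappa_{xa}$, the law of $(Y_t,X_{t+1})$ given $X_t=x$, $A_t=a$ and $U$.

\begin{assumption}[Ignorability given $U$]
Under an intervention that replaces the treatment rule, the potential outcomes and states given $U$ are generated by the new rule and the same response law.
\end{assumption}

This is the g-formula of Robins (1986), with $U$ in the role of a baseline covariate.

\begin{assumption}[Support]
Records lie in a known finite set $\mathcal E$. For all states $x$ and $y$, some record leads from $x$ to $y$. Every \emph{cell} $\mathcal E_{xa}$, the set of records with state $x$ and treatment $a$, is nonempty. If $S\ge2$, every cell contains two records with different next states.
\end{assumption}

For $e\in\mathcal E$, write $e^-$ for its state and $e^+$ for its next state. The \emph{type} of an individual is the vector $p$ with entries $p_e=P(O_t=e\mid X_t=e^-,U)$. \emph{Row} $x$ of $p$ consists of the entries with $e^-=x$. Let $\Delta$ be the set of strictly positive vectors whose rows each sum to one. Types lie in the closure of $\Delta$, and their distribution is unrestricted.

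Let $M$ be the individual's state transition matrix. For a square matrix $C$, let $C_{-x}$ be $C$ without row and column $x$. Empty determinants equal one. Put
\[
\tau_x=\det(I-M_{-x}).
\]
For irreducible $M$, the $\tau_x$ are positive and proportional to the stationary probabilities.

\subsection{Estimand of Interest}

We consider individual causal effects $\theta$ that are rational functions of the response law. This class includes finite-horizon, discounted and long-run contrasts of regimes. Substitute $\kappa_{xa}(e)=p_e/b_{xa}$, where $b_{xa}=\sum_{e\in\mathcal E_{xa}}p_e$, and cancel common factors. This gives
\[
\theta=N(p)/D(p),
\]
where $N$ and $D$ are coprime polynomials on $\mathbb R^{\mathcal E}$, homogeneous of a common degree $k_{xa}$ in the variables of each cell. Write $k_x=\sum_a k_{xa}$, and call $k=\sum_x k_x$ the \emph{degree} of the effect.

Call a nonzero polynomial \emph{regular} if it is homogeneous in each cell and, when $S\ge2$, it has the following property: for each state $y$, it remains nonzero after all variables $p_e$ with $e^+=y$ are set to zero.

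\begin{assumption}[Effect]
(i) $k_x\ge1$ for every state $x$. (ii) On $\Delta$, $D$ is positive and $\theta$ is bounded. (iii) $D$ is regular.
\end{assumption}

Part (i) says that the effect involves every state. Part (iii) says that, for each state, the formula for the effect makes sense for some individual who never enters that state.

Our targets are the weighted averages
\[
\theta_\omega=E\{\omega(p)\theta(p)\}\big/E\{\omega(p)\}.
\]
A \emph{weight} is any function $\omega:\Delta\to\mathbb R$ such that $\theta$ is not constant on $\{\omega\ne0\}$. This excludes only averages that are known without data. Negative weights are allowed, which strengthens the impossibility results. A design \emph{identifies} $\theta_\omega$ if any two distributions on $\Delta$ that give the same law of the data also give the same $\theta_\omega$, whenever both values are defined.

We compare three designs.
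\begin{itemize}
\item A \emph{cluster} has $n$ units with fixed states $x_1,\dots,x_n$. Given $U$, their records are independent, and the $j$th has the law of $O_t$ given $X_t=x_j$ and $U$. We write $\Ecl$ for expectation in this design, given $U$.
\item A \emph{panel with known start} has $X_1=s$ for everyone.
\item A \emph{panel with stationary start} draws $X_1$ from the individual's stationary law.
\end{itemize}
The impossibility results hold for both of these starts. The estimator allows $X_1$ to depend on $U$ in any way.

\subsection{Two Theorems on Markov Records}

The first theorem converts any statistic for clusters into a statistic for panels. It does not require discrete outcomes. For an integer $L\ge1$, let $\varepsilon_L$ be the largest probability, given $U$ and over pairs $z\ne x$, that the chain started at $z$ fails to reach $x$ within $L$ periods. Set $\varepsilon_L=0$ if $S=1$.

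\begin{theorem}\label{thm:convert}
Suppose Assumption 1 holds. Fix $L\ge1$ and a list $x_1,\dots,x_n$ that contains every state. Let $\psi$ be a function of $n$ records with $\Ecl\psi^2<\infty$. The statistic $\Psi$ defined in \eqref{eq:Psi} below uses only the first $n+(n-1)(S-1)L$ records, and
\begin{equation}\label{eq:mean}
E(\Psi\mid U,X_1=x_1)=w\,\Ecl\psi,\qquad w=\prod_{j=2}^n\det\{I-(M_{-x_j})^L\}.
\end{equation}
The factor $w$ lies in $[0,1]$ and is positive when $M$ is irreducible. Moreover, with $\ell=(S-1)(n-1)$,
\begin{equation}\label{eq:bounds}
w\ge(1-\varepsilon_L)^{\ell},\qquad
E(\Psi^2\mid U,X_1=x_1)\le\bigl(1+\sqrt{S\varepsilon_L}\bigr)^{2\ell}\,\Ecl\psi^2 .
\end{equation}
\end{theorem}

\begin{remark}
With $L=1$ the length is $S(n-1)+1$. Since $w$ does not depend on $\psi$, such a panel reveals the whole law of a cluster of size $n$ drawn from a reweighted population. A larger $L$ makes the conversion nearly free. If all expected hitting times are at most an integer $t$, Markov's inequality gives $\varepsilon_L\le2^{-\lfloor L/(2t)\rfloor}$. Hence $L$ of order $t\log(nS/\delta)$ brings both factors in \eqref{eq:bounds} within $\delta$ of one. Equation \eqref{eq:mean} is exact for every $L$.
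\end{remark}

The second theorem limits what any panel statistic can do. Let $\mathcal W_T$ be the span of the functions $\tau_{e_1^-}\,p_{e_1}\cdots p_{e_T}$ on $\Delta$, over all sequences of records with $e_t^+=e_{t+1}^-$. Put $\zeta=\tau_s$ for a known start and $\zeta=\sum_x\tau_x$ for a stationary start. In either design, $\zeta$ times the conditional mean of any statistic belongs to $\mathcal W_T$.

\begin{theorem}\label{thm:reverse}
Suppose Assumption 3 holds. Let $H$ be a regular polynomial of degree $k_x$ in row $x$, and let $k=\sum_xk_x$. Suppose a nonzero $f\in\mathcal W_T$ equals $H$ times a polynomial on $\Delta$. Then $T\ge S(k-1)+1$. If equality holds, $f$ is a constant multiple of $H\prod_x\tau_x^{k_x}$.
\end{theorem}

\begin{remark}
Once multiplied by $\tau_{e_1^-}$, the probability of a trajectory is a polynomial of degree at most $T+S-1$ in the transition probabilities of the time-reversed chain. The probability of $k$ independent forward records is much more complicated in those coordinates. After its denominators are cleared it has degree $Sk$. The proof shows that no cancellation can close this gap.
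\end{remark}

\section{Proposed Methodology}

\subsection{The Signed Path Weighting Estimator}

A natural way to imitate a cluster is to take one record in state $x_1$, wait for state $x_2$, take another record, and so on. In a finite panel the wait may fail, and the chance of failure depends on the previous record. This is selection on a post-treatment variable. We cancel it with signed terms.

A \emph{connector to} $x$ is a set of directed edges on the states with two parts. The first is a self-avoiding path from some state $z$, called the \emph{origin}, to $x$. The path is empty if $z=x$. The second is a possibly empty collection of cycles that share no state with each other, with the path, or with $\{x\}$. Loops count as cycles. The \emph{sign} of a connector is $-1$ raised to its number of cycles. A connector has at most $S-1$ edges.

An \emph{$x$-move} reads the panel until state $x$ is reached or $L$ periods have passed, whichever comes first. It \emph{traverses} the edge $(u,v)$ if it starts in $u$ and ends in $v$. For $L=1$ a move is one period. A \emph{plan} is a sequence $c=(c_2,\dots,c_n)$ in which $c_j$ is a connector to $x_j$. Its sign is the product of their signs.

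\medskip
\noindent\textbf{Algorithm 1} (reading a panel along a plan). Start at period 1, in state $x_1$. For $j=1,\dots,n$:
\begin{enumerate}
\item If $j\ge2$, traverse the path of $c_j$ by $x_j$-moves.
\item If $x_j$ has not appeared earlier in the list, then for $l=2,\dots,n$ traverse the cycle of $c_l$ whose smallest state is $x_j$, if there is one. Use $x_l$-moves, starting and ending in $x_j$.
\item Call the next record $W^c_j$. If $j<n$, require its next state to be the origin of $c_{j+1}$.
\end{enumerate}
The panel \emph{follows} $c$ if all these requirements are met. Later periods are ignored. Define
\begin{equation}\label{eq:Psi}
\Psi=\sum_c\operatorname{sign}(c)\;\ind\{\text{the panel follows }c\}\;\psi(W^c_1,\dots,W^c_n).
\end{equation}

For example, take $S=2$, $L=1$ and the list $(1,2)$. Then
\[
\Psi=\ind\{X_2=2\}\,\psi(O_1,O_2)+\ind\{X_2=1,X_3=2\}\{\psi(O_1,O_3)-\psi(O_2,O_3)\}.
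\]
A first unit with next state 1 enters the expectation with the factor $M_{12}$. One with next state 2 enters with the factor $1-M_{11}$. The negative term has made the two factors equal.

Now let $\theta=N/D$ satisfy Assumption 4. Use a list of length $k$ that starts with $X_1$ and contains each state $x$ exactly $k_x$ times. Every monomial of $N$ or $D$ is the probability of a particular sequence of $k$ records in that cluster. Replacing each monomial by the indicator of such a sequence gives functions $\psi_N$ and $\psi_D$ with $\Ecl\psi_N=N$ and $\Ecl\psi_D=D$. Let $\Psi_{N,i}$ and $\Psi_{D,i}$ be the corresponding statistics \eqref{eq:Psi} for individual $i$. The \emph{signed path weighting} estimator is
\begin{equation}\label{eq:est}
\hat\theta=\sum_{i=1}^m\Psi_{N,i}\Big/\sum_{i=1}^m\Psi_{D,i}.
\end{equation}

Assumption 4(ii) and continuity give $D\ge0$ on the closure of $\Delta$, and $N=0$ wherever $D=0$. Theorem \ref{thm:convert} therefore yields, for every type,
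\begin{equation}\label{eq:omega}
E(\Psi_D\mid U,X_1)=\omega_L,\qquad E(\Psi_N\mid U,X_1)=\omega_L\,\theta,
\end{equation}
where
\[
\omega_L=D\prod_x\det\{I-(M_{-x})^L\}^{\,k_x-\ind\{x=X_1\}}\;\ge0
\]
and $\omega_L\theta$ is read as zero when $D=0$. Trajectories may receive negative signs, but no individual receives a negative weight.

\subsection{The Exact Panel Length}

\begin{theorem}\label{thm:main}
Suppose Assumptions 1--4 hold, and put $T^*=S(k-1)+1$.
\begin{enumerate}
\item[(a)] A cluster identifies some weighted average of $\theta$ if and only if it has at least $k_x$ units in every state $x$. The minimal cluster size is therefore $k$.
\item[(b)] A panel with known or stationary start identifies some weighted average of $\theta$ if and only if $T\ge T^*$.
\item[(c)] For $T=T^*$, such a panel identifies $\theta_\omega$ if and only if $\omega$ is a nonzero constant multiple of $D\prod_x\tau_x^{k_x}/\zeta$. This function is positive on $\Delta$.
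\item[(d)] With a known start, no finite $T$ identifies the unweighted average $E\theta$.
\end{enumerate}
\end{theorem}

One might suspect that the lower bound is caused by effect heterogeneity. The next theorem shows that it persists without any.

\begin{theorem}\label{thm:constant}
Suppose Assumptions 1--4 hold, the integers $k_{xa}$ have greatest common divisor one, and the start is known or stationary. Consider distributions on $\Delta$ under which $\theta$ is constant.
\begin{enumerate}
\item[(a)] If $T\ge T^*$, the constant is identified.
\item[(b)] If $T<T^*$, then for all but finitely many $\theta_0\in\theta(\Delta)$ there is a single law of the panel that is compatible with every constant value in a neighborhood of $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of part (b), no estimator is consistent throughout the constant-effect model. This also rules out averages whose weights depend on the population, because every weighted average of a constant equals that constant.
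\end{remark}

\section{Asymptotic Properties}

The panel length stays fixed while the number of individuals grows.

\begin{theorem}\label{thm:clt}
Suppose Assumptions 1--4 hold, with any joint law of $(U,X_1)$. Let $T\ge k+(k-1)(S-1)L$, and suppose that with positive probability $M$ is irreducible and $D>0$. Put $\theta_L=E(\omega_L\theta)/E\omega_L$. Then, as $m\to\infty$,
\[
\sqrt m\,(\hat\theta-\theta_L)\to\mathcal N(0,\sigma^2)\ \text{in distribution},\qquad
\sigma^2=\frac{E(\Psi_N-\theta_L\Psi_D)^2}{(E\omega_L)^2}.
\]
The statistic $m\sum_i(\Psi_{N,i}-\hat\theta\,\Psi_{D,i})^2/(\sum_i\Psi_{D,i})^2$ is consistent for $\sigma^2$.
\end{theorem}

\begin{remark}
The first state and the counts of the records are sufficient for $U$. Given them, all compatible trajectories are equally likely (see Whittle, 1955). Averaging $\Psi_N$ and $\Psi_D$ over those trajectories preserves \eqref{eq:omega} and cannot increase $\sigma^2$. For $S=1$, a binary treatment and the mean effect, we have $T^*=2$. The averaged estimator is then the mean difference within discordant pairs, which is the ICPW estimator for pairs without covariates.
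\end{remark}

\section{Lengths for Standard Effects}

We use two models. In the \emph{unrestricted model}, every cell allows the same set of pairs (outcome, next state), and this set includes all next states and at least two outcome values. It covers the case $X_t=Y_{t-1}$. In the \emph{lag model}, the treatment is binary, the outcome takes $J\ge2$ values, and $X_t=(A_{t-1},Y_{t-1})$, so that $S=2J$.

A \emph{regime} $d$ maps states to treatments. Let $r_{xa}$ be the individual's mean outcome in cell $(x,a)$. Let $K_d$ be the state transition matrix under $d$, and let $r_d=(r_{x,d(x)})_x$. Fix a reference state $x_0$. For $0<\gamma<1$, the discounted value of $d$ is
\[
v_d=(1-\gamma)\{(I-\gamma K_d)^{-1}r_d\}_{x_0}.
\]
For $\gamma=1$, let $v_d$ be the long-run mean outcome under $d$. The mean outcome in period $h$, starting from $x_0$, is $(K_d^{h-1}r_d)_{x_0}$. ``Always'' and ``never'' denote the constant regimes 1 and 0.

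\begin{corollary}\label{cor}
Under Assumptions 1 and 2, Theorems \ref{thm:main}--\ref{thm:clt} apply to each effect in the following table, with the stated $k$ and $T^*$.
\end{corollary}

\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Effect & Cluster size $k$ & Panel length $T^*$\\ \hline
\multicolumn{3}{|l|}{\emph{Unrestricted model}}\\ \hline
1. Value $v_d$ of one regime, $0<\gamma\le1$ & $S$ & $S^2-S+1$\\
2. Contrast $v_d-v_{d'}$, $d\ne d'$, $0<\gamma\le1$ & $2S$ & $2S^2-S+1$\\
3. $\sum_x\lambda_x(r_{x1}-r_{x0})$, fixed $\lambda_x>0$ & $2S$ & $2S^2-S+1$\\
4. Always versus never in period $h$; $h,S\ge2$ & $2(h-1)S+2$ & $2(h-1)S^2+S+1$\\ \hline
\multicolumn{3}{|l|}{\emph{Lag model}}\\ \hline
5. Always versus never in the long run & $2J$ & $4J^2-2J+1$\\ \hline
\end{tabular}
\end{center}

Take a binary treatment and a binary outcome. If the state is the previous outcome, the long-run contrast needs exactly 7 periods after the initial outcome. If the state also contains the previous treatment, it needs exactly 13. Rows 2 and 4 show a less expected fact: the long-run contrast needs a shorter panel than the contrast in period 2.

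For rows 1, 2 and 5 the functions $\psi$ are determinants. Let $\Gamma(K,r)$ be the determinant of $I-\gamma K$ with column $x_0$ replaced by $r$. Take one unit in each state. Let $\hat K_{xy}$ indicate that the unit in state $x$ has next state $y$, and let $\hat r_x$ be its outcome. For $v_d$ we may use $\psi_N=\Gamma(\hat K,\hat r)$ and $\psi_D=\Gamma(\hat K,\mathbf 1)$ when all the units were treated according to $d$, and zero otherwise. For a contrast, apply this to two disjoint sets of units and put the difference over a common denominator. In row 5 each determinant uses only the $J$ states that its regime visits. These formulas are linear in the outcome, so they also apply to bounded continuous outcomes.

\section{Discussion}

Under Assumptions 1--4, feedback does not prevent the exact removal of an unrestricted time-invariant confounder. Its price is $S$ periods for each unit after the first that a cluster would have needed. Neither a stationary start nor, under the conditions of Theorem \ref{thm:constant}, a constant effect lowers this price.

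The results have limits. The target is a weighted average, and Theorem \ref{thm:main}(d) shows that some weighting is unavoidable. At the minimal length the weight can be tiny and the variance very large unless $S$ is small. Theorem \ref{thm:convert} controls the extra cost of feedback in longer panels, but we have not studied finite-sample performance. Time homogeneity is used throughout. Finally, the lower bound assumes that any state may follow any other. Models with two or more lags violate this. Theorem \ref{thm:convert} still applies to them, but their exact length remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, Y. and H. Kasahara (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.

Arkhangelsky, D. and G. W. Imbens (2018). The role of the propensity score in fixed effect models. arXiv:1807.02099.

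Blackwell, M. and S. Yamauchi (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Bodin, A. (2008). Reducibility of rational functions in several variables. \emph{Israel Journal of Mathematics} 164, 333--347.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano, and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Browning, M. and J. M. Carro (2010). Heterogeneity in dynamic discrete choice models. \emph{Econometrics Journal} 13, 1--39.

Browning, M. and J. M. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics} 178, 805--823.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.

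Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.

Honor\'e, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Imai, K. and I. S. Kim (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? \emph{American Journal of Political Science} 63, 467--490.

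Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.

Kausik, C., Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari (2022). Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

Lov\'asz, L. and P. Winkler (1995). Exact mixing in an unknown Markov chain. \emph{Electronic Journal of Combinatorics} 2, R15.

Mason, S. J. (1956). Feedback theory: Further properties of signal flow graphs. \emph{Proceedings of the IRE} 44, 920--926.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Skinner, C. and J. D'Arrigo (2011). Inverse probability weighting for clustered nonresponse. \emph{Biometrika} 98, 953--966.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. \emph{Journal of the Royal Statistical Society, Series B} 17, 235--242.

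\endgroup

\newpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

We use one fact repeatedly. If a square matrix $C$ has zero row sums and $\mu_x=\det C_{-x}$, then
\begin{equation}\label{eq:adj}
\adj C=\mathbf 1\mu^{\top}\qquad\text{and}\qquad\mu^{\top}C=0 .
\end{equation}
Indeed, $(\adj C)_{zx}$ is the determinant of $C$ with row $x$ replaced by the $z$th unit vector. It does not depend on $z$, because replacing row $x$ by a difference of two unit vectors leaves all row sums zero. Taking $z=x$ gives the first equation. The second follows from $(\adj C)C=0$.

\section{Proof of Theorem \ref{thm:convert}}

Condition on $U$ and on $X_1=x_1$. Every state occurs in the list, so Algorithm 1 traverses each edge of each connector exactly once. It reads $n$ single records and makes at most $(n-1)(S-1)$ moves of at most $L$ periods each. This gives the length.

\emph{Step 1: a signed identity.} For $u\ne x$, let $B^x_{uv}$ be the probability that an $x$-move from $u$ ends in $v$. Complete $B^x$ to a stochastic matrix by making $x$ absorbing. Then $(B^x)_{-x}=(M_{-x})^L$. For a set of edges $c$, write $B^x(c)=\prod_{(u,v)\in c}B^x_{uv}$.

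Replace row $x$ of $I-B^x$ by the $z$th unit vector and expand the determinant over permutations. The permutation cycle through $x$ gives a self-avoiding path from $z$ to $x$, and it contributes the product of $B^x$ along that path with a plus sign. Every other cycle of length at least two contributes minus its product. Every other fixed point $u$ contributes $1-B^x_{uu}$. By \eqref{eq:adj}, for every $z$,
\begin{equation}\label{eq:connect}
\sum_{c\text{ to }x\text{ with origin }z}\operatorname{sign}(c)\,B^x(c)=\det\{I-(M_{-x})^L\}.
\end{equation}

\emph{Step 2: the mean.} Fix a plan $c$. On the event that all earlier requirements are met, each instruction of Algorithm 1 begins at a stopping time and in a state determined by $c$. The strong Markov property gives
\begin{equation}\label{eq:plan}
E\bigl[\ind\{\text{follows }c\}\,\psi(W^c)\bigr]
=\prod_{j=2}^nB^{x_j}(c_j)\cdot\Ecl\Bigl[\psi(W)\prod_{j=2}^n\ind\{W_{j-1}^+=\text{origin of }c_j\}\Bigr].
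\end{equation}
Multiply by the sign and sum over plans. Inside $\Ecl$, the sum over $c_j$ is \eqref{eq:connect} with $z=W_{j-1}^+$, and its value does not depend on $z$. This proves \eqref{eq:mean}.

\emph{Step 3: the factor $w$.} Put $C=(M_{-x})^L$. If some state cannot reach $x$, there is a closed set of states that avoids $x$. Then $C$ has eigenvalue one and $\det(I-C)=0$. Otherwise $C$ has spectral radius below one, and
\[
\det(I-C)=\exp\Bigl(-\sum_{j\ge1}\operatorname{tr}(C^j)/j\Bigr)\in(0,1].
\]
The row sums of $C$ are at most $\varepsilon_L$, so $\operatorname{tr}(C^j)\le(S-1)\varepsilon_L^j$. When $\varepsilon_L<1$ this gives $\det(I-C)\ge(1-\varepsilon_L)^{S-1}$. When $\varepsilon_L=1$ the bound is trivial.

\emph{Step 4: the second moment.} Let $\Lambda_j$ be $c_j$ with its edge into $x_j$ removed, if it has one. Group the plans by $(\Lambda_2,\dots,\Lambda_n)$. Plans in one group have the same cycles. They differ only in paths with at most one edge, and such a path is determined by its origin. So Algorithm 1 gives two plans in a group the same instructions up to a record for which they require different next states. The panel can therefore follow at most one plan in each group.

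Apply \eqref{eq:plan} to $\psi^2$ and sum over a group. Since the plans have distinct sequences of origins, the group's contribution to $\Psi$ has second moment at most $\prod_jB^{x_j}(\Lambda_j)\,\Ecl\psi^2$. The set $\Lambda_j$ avoids $x_j$ and has at most one edge out of each state. By the Minkowski and Cauchy--Schwarz inequalities,
\[
(E\Psi^2)^{1/2}\le(\Ecl\psi^2)^{1/2}\prod_{j=2}^n\prod_{u\ne x_j}\Bigl(1+\sum_{v\ne x_j}\sqrt{B^{x_j}_{uv}}\Bigr)
\le(\Ecl\psi^2)^{1/2}\bigl(1+\sqrt{S\varepsilon_L}\bigr)^{\ell}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:reverse}}

For any $p\in\mathbb R^{\mathcal E}$, not necessarily positive, let $M(p)_{xy}$ be the sum of $p_e$ over the records from $x$ to $y$.

\emph{Step 1: reversed coordinates.} Let $\mathcal Q$ be the affine space of $q\in\mathbb R^{\mathcal E}$ for which every column of $Q=M(q)$ sums to one. The polynomial functions on $\mathcal Q$ form a polynomial ring. Degrees and divisibility below refer to this ring. Put $t_y(q)=\det(I-Q_{-y})$. Applying \eqref{eq:adj} to the transpose gives $\adj(I-Q)=t\mathbf 1^\top$ and $Qt=t$.

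If $q$ is strictly positive then so is $t$, and
\begin{equation}\label{eq:rev}
p_e=q_e\,t_{e^+}/t_{e^-}
\end{equation}
defines a point of $\Delta$. The matrices $M(p)$ and $Q$ are conjugate by a diagonal matrix, so $\tau(p)=t(q)$. Every $p\in\Delta$ arises in this way, from $q_e=\tau_{e^-}p_e/\tau_{e^+}$. Along a trajectory the ratios in \eqref{eq:rev} telescope:
\[
\tau_{e_1^-}\,p_{e_1}\cdots p_{e_T}=t_{e_T^+}\,q_{e_1}\cdots q_{e_T}.
\]
Hence $f(p)=F(q)$ for a nonzero polynomial $F$ on $\mathcal Q$ with
\begin{equation}\label{eq:degF}
\deg F\le T+S-1 .
\end{equation}
Define the polynomial $\widetilde H(q)=H\bigl((q_e\,t_{e^+}(q))_{e\in\mathcal E}\bigr)$. By homogeneity, $\widetilde H(q)=H(p)\prod_x\tau_x^{k_x}$ under \eqref{eq:rev}.

\emph{Step 2: $\widetilde H$ has degree exactly $Sk$.} Its degree is at most $Sk$. Consider the linear space of $p\in\mathbb R^{\mathcal E}$ whose rows sum to zero. Each row has at least two cells, so any positive vector can be moved into this space by multiplying its cells by nonzero constants. As $H$ is homogeneous in each cell, it does not vanish identically there. Nor does $\mu_y=\det\{-M(p)_{-y}\}$, because Assumption 3 leaves the entries of $M(p)_{-y}$ free. Choose $p$ in this space with $H(p)\ne0$ and all $\mu_y\ne0$.

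Put $v_e=\mu_{e^-}p_e/\mu_{e^+}$. By \eqref{eq:adj}, $\mu^\top M(p)=0$, so the columns of $M(v)$ sum to zero. Thus $q+\lambda v\in\mathcal Q$ for any $q\in\mathcal Q$ and $\lambda\in\mathbb R$. Along this line, $t_y$ has leading term $\mu_y\lambda^{S-1}$. So the argument of $H$ indexed by $e$ has $\lambda^S$-coefficient $\mu_{e^-}p_e$. The coefficient of $\lambda^{Sk}$ in $\widetilde H$ is then $H(p)\prod_x\mu_x^{k_x}\ne0$.

\emph{Step 3: $\widetilde H$ is coprime to every $t_y$.} For $S=1$ we have $t_y=1$. Let $S\ge2$. The entries of $I-Q_{-y}$ are part of a system of affine coordinates on $\mathcal Q$. So $t_y$ is the determinant of a matrix of independent variables, and it is irreducible. It suffices to find $q\in\mathcal Q$ with $t_y(q)=0$ and $\widetilde H(q)\ne0$.

Since $H$ is regular, there is $p$ with $H(p)\ne0$, with $p_e=0$ when $e^+=y$, and with $p_e>0$ otherwise. By Assumption 3, every cell of $p$ has a positive sum. Multiply the cells by nonzero constants, positive outside row $y$, so that row $y$ sums to zero and every other row sums to one. We still have $H(p)\ne0$. Write $M=M(p)$. Then $M_{-y}$ is a strictly positive stochastic matrix and $\sum_{z\ne y}M_{yz}=0$.

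The kernel of $I-M_{-y}$ is spanned by $\mathbf 1$, and $(M_{yz})_{z\ne y}$ is orthogonal to it. Therefore the equations
\[
\mu_z=\sum_{x\ne y}\mu_xM_{xz}+M_{yz}\qquad(z\ne y)
\]
have a solution. Adding a multiple of the stationary law of $M_{-y}$ makes every $\mu_z$ positive. Set $\mu_y=1$, and put $q_e=\mu_{e^-}p_e/\mu_{e^+}$ whenever $e^+\ne y$. The columns $z\ne y$ of $Q$ then sum to one. Also $Q_{-y}$ is conjugate to $M_{-y}$, so $t_y=0$.

Let $\xi_z=\mu_z$ for $z\ne y$, and let $\xi_y=0$. The row sums of $M$ give $(I-Q)\xi=0$. Up to scale this is the only linear relation among the columns $z\ne y$ of $I-Q$, because $I-Q_{-y}$ has a one-dimensional kernel. These columns therefore span a subspace of dimension $S-2$ in the hyperplane of vectors with zero sum.

Every state has a record leading to $y$. So the remaining coordinates of $q$ can make column $y$ of $I-Q$ equal to any vector of that hyperplane. Choose one outside the subspace. Then $q\in\mathcal Q$ and $I-Q$ has rank $S-1$. Its adjugate is nonzero, so $t=\beta\xi$ for some $\beta\ne0$. It follows that $q_et_{e^+}=\beta\mu_{e^-}p_e$ for all $e$, both sides being zero when $e^+=y$. Hence $\widetilde H(q)=\beta^kH(p)\prod_x\mu_x^{k_x}\ne0$.

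\emph{Step 4: conclusion.} Substitute \eqref{eq:rev} into the factorization of $f$ and clear denominators. The resulting identity holds on an open subset of $\mathcal Q$, and hence on all of $\mathcal Q$. It shows that $\widetilde H$ divides $F$ times a power of $\prod_yt_y$. By Step 3, $\widetilde H$ divides $F$. By Step 2 and \eqref{eq:degF}, $Sk\le T+S-1$. If equality holds, the quotient is constant. \qed

\section{Proof of Theorem \ref{thm:main}}

For a given design, let $V$ be the space of functions $p\mapsto E(\text{statistic}\mid p)$ on $\Delta$. It is finite dimensional and contains the constants. Two distributions on $\Delta$ give the same law of the data exactly when they integrate every member of $V$ equally.

\begin{lemma}\label{lem:id}
For a weight $\omega$, the design identifies $\theta_\omega$ if and only if $\omega\in V$ and $\omega\theta\in V$.
\end{lemma}

\begin{proof}
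Sufficiency is immediate. For necessity, let $\nu=\nu^+-\nu^-$ be a finitely supported signed measure that annihilates $V$, and take $p$ with $\omega(p)\ne0$. For $c>0$, the measures $c\delta_p+\nu^+$ and $c\delta_p+\nu^-$ have equal mass and, once normalized, give the same law of the data. So for all large $c$,
\[
\frac{c\,\omega(p)\theta(p)+\nu^+(\omega\theta)}{c\,\omega(p)+\nu^+(\omega)}
=\frac{c\,\omega(p)\theta(p)+\nu^-(\omega\theta)}{c\,\omega(p)+\nu^-(\omega)} .
\]
Cross-multiplying and comparing coefficients of $c$ gives $\nu(\omega\theta)=\theta(p)\,\nu(\omega)$. Two different values of $\theta(p)$ are available, so $\nu(\omega)=\nu(\omega\theta)=0$. A function $g$ annihilated by all such $\nu$ lies in $V$, because point evaluations span the dual of the finite-dimensional space $V+\mathbb Rg$.
\end{proof}

Any polynomial $g$ can be made homogeneous in each row by multiplying its monomials by powers of the row sums. This does not change its values on $\Delta$. Call the result $\bar g$.

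\begin{lemma}\label{lem:div}
Let $f$ and $g$ be polynomials with $f=\theta g$ on $\Delta$, and let $\bar f$ and $\bar g$ have the same degrees in each row. Then $D$ divides $\bar g$.
\end{lemma}

\begin{proof}
The identity $D\bar f=N\bar g$ holds on $\Delta$. By homogeneity it holds on the positive orthant, and hence everywhere. The claim follows because $N$ and $D$ are coprime.
\end{proof}

(a) For a cluster with $n_x$ units in state $x$, the space $V$ consists of the polynomials that are homogeneous of degree $n_x$ in each row $x$. If $\theta_\omega$ is identified, the two lemmas show that $D$ divides a nonzero polynomial of this kind. So $n_x\ge k_x$ for all $x$. Conversely, under this condition $\psi_N$ and $\psi_D$ identify the average with weight $D$.

(b) and (c) For $L=1$, the estimator uses $k+(k-1)(S-1)=T^*$ periods. With a known start, the weight in \eqref{eq:omega} is $D\prod_x\tau_x^{k_x}/\zeta$. With a stationary start, averaging over $X_1$ gives $S$ times this expression. This proves sufficiency in both parts.

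Conversely, suppose $\theta_\omega$ is identified. By Lemma \ref{lem:id}, $\zeta\omega$ and $\zeta\omega\theta$ belong to $\mathcal W_T$, so they are polynomials on $\Delta$. By Lemma \ref{lem:div}, the nonzero function $\zeta\omega$ is $D$ times a polynomial. Theorem \ref{thm:reverse} with $H=D$ gives $T\ge T^*$, and it gives the stated form of $\omega$ when $T=T^*$.

(d) With a known start, $V$ consists of polynomials. If $E\theta$ were identified, the two lemmas with $\omega=g=1$ would show that $D$ divides a product of row sums. But $D$ is not constant, and every factor of $D$ is homogeneous in each cell. A row sum is irreducible and is not homogeneous in each cell, since a row has at least two cells. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:constant}}

Part (a) follows from Theorem \ref{thm:main}(c), because the weight there is positive.

For part (b) we use the Bertini--Krull theorem in the following form (Bodin, 2008). Let $N/D$ be a nonconstant complex rational function of at least two variables, in lowest terms. If $N-\lambda D$ is reducible for infinitely many $\lambda\in\mathbb C$, then $N/D=R(u/v)$. Here $u$ and $v$ are coprime polynomials, and $R$ is a rational function of one variable of some degree $j\ge2$.

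Suppose our $\theta$ had this form. Then $N$ and $D$ would be coprime binary forms of degree $j$ evaluated at $(u,v)$. For generic $\lambda$, the polynomial $N-\lambda D$ would be a constant times $\prod_{i=1}^j(u-z_iv)$, where the $z_i$ solve $R(z)=\lambda$. The degrees of $u-zv$ in the cells are the same for all but finitely many $z$. So $j$ would divide every $k_{xa}$, contrary to hypothesis.

Consequently, for all but finitely many $\theta_0\in\theta(\Delta)$, the following hold.
\begin{enumerate}
\item[(i)] $H=N-\theta_0D$ is irreducible over $\mathbb C$.
\item[(ii)] $H$ is regular. Since $D$ is regular, each state excludes at most one value of $\theta_0$.
\item[(iii)] $\theta_0$ is not a critical value of $\theta$ on $\Delta$. A rational function has only finitely many critical values.
\end{enumerate}
Fix such a $\theta_0$, and let $Z=\{p\in\Delta:\theta(p)=\theta_0\}$.

Suppose $f\in V$ vanishes on $Z$. Let $\bar g$ be a homogenization of the polynomial $g=\zeta f\in\mathcal W_T$. It vanishes at all positive zeros of $H$. By (iii), $\nabla H\ne0$ at a point of $Z$. Near that point, the complex zero set of $H$ is the graph of a holomorphic function that is real at real arguments. The polynomial $\bar g$ vanishes on the real part of this graph, and hence on the whole graph. By (i) it vanishes on the entire hypersurface, so $H$ divides $\bar g$. Since $T<T^*$, Theorem \ref{thm:reverse} and (ii) give $f=0$.

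Let $f_1,\dots,f_r$ be a basis of $V$. We have shown that these functions remain linearly independent on $Z$. So there are $p^1,\dots,p^r\in Z$ for which the matrix $(f_l(p^i))$ is invertible. By (iii), there are continuous curves $p^i(\vartheta)\in\Delta$, defined for $\vartheta$ near $\theta_0$, with $p^i(\theta_0)=p^i$ and $\theta(p^i(\vartheta))=\vartheta$. For $\vartheta$ close to $\theta_0$, the linear system
\[
\sum_{i=1}^r\alpha_i(\vartheta)\,f_l\bigl(p^i(\vartheta)\bigr)=\frac1r\sum_{i=1}^rf_l(p^i),\qquad l=1,\dots,r,
\]
has a unique solution. It is close to $(1/r,\dots,1/r)$ and therefore positive. Its entries sum to one because $V$ contains the constants. The distribution $\sum_i\alpha_i(\vartheta)\delta_{p^i(\vartheta)}$ has constant effect $\vartheta$, and the law of its panel does not depend on $\vartheta$. \qed

\section{Proof of Theorem \ref{thm:clt}}

The pairs $(\Psi_{N,i},\Psi_{D,i})$ are bounded, independent and identically distributed. By \eqref{eq:omega} and Theorem \ref{thm:convert}, $E\Psi_D=E\omega_L>0$ and $E(\Psi_N-\theta_L\Psi_D)=0$. With probability tending to one,
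\[
\sqrt m\,(\hat\theta-\theta_L)=\frac{m^{-1/2}\sum_i(\Psi_{N,i}-\theta_L\Psi_{D,i})}{m^{-1}\sum_i\Psi_{D,i}} .
\]
The central limit theorem and Slutsky's lemma give the limit law. The variance estimator is a continuous function of $\hat\theta$ and of sample moments, so it is consistent by the law of large numbers. \qed

\section{Proof of Corollary \ref{cor}}

Both models satisfy Assumption 3, and all five effects are bounded. We find $D$ in each case and check the rest of Assumption 4.

\emph{Row 1.} For $\gamma<1$, adding all other columns to column $x_0$ gives $\det(I-\gamma K)=(1-\gamma)\Gamma(K,\mathbf 1)$. For $\gamma=1$, \eqref{eq:adj} gives $\Gamma(K,r)=\sum_x\det(I-K_{-x})\,r_x$. In both cases $\Gamma(K_d,\mathbf 1)>0$ on $\Delta$, and $v_d=\Gamma(K_d,r_d)/\Gamma(K_d,\mathbf 1)$. For $\gamma<1$ the last equation is Cramer's rule.

Multiply row $x$ of both determinants by $b_{x,d(x)}$. This gives $v_d=N_d/D_d$, with both polynomials linear in each cell $(x,d(x))$. By multilinearity they are the cluster expectations of the functions in Section 5. Since $\gamma>0$, the $S^2$ entries of the matrix defining $D_d$ are linearly independent linear forms in $p$. So $D_d$ is irreducible.

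If all cells have the same response law, $v_d$ is the mean outcome under that law. Thus $v_d$ is not constant, and $N_d$ and $D_d$ are coprime. If all rows of $K$ are equal, column operations give $\Gamma(K,\mathbf 1)=1$. For $S\ge2$ the common row can put no mass on any given state, so $D_d$ is regular. Hence $k=S$.

\emph{Row 2.} The irreducible polynomials $D_d$ and $D_{d'}$ involve different sets of cells, so neither divides the other. Hence neither divides $N_dD_{d'}-N_{d'}D_d$, and $D=D_dD_{d'}$. A product of regular polynomials is regular, and $k=2S$.

\emph{Rows 3 and 4.} These effects are polynomials in the response law. For such an effect $D=\prod_{x,a}b_{xa}^{k_{xa}}$, where $k_{xa}$ is its degree as a function of $\kappa_{xa}$ on the simplex. This $D$ is positive on $\Delta$ and regular. In row 3, the degree is one in each of $2S$ cells.

In row 4, expand $(K_d^{h-1}r_d)_{x_0}$ over sequences of states and write $K=K_d$, $r=r_d$. The only term that uses the cell at $x_0$ in all $h$ factors is $K_{x_0x_0}^{h-1}r_{x_0}$. For $x\ne x_0$, the only term that uses the cell at $x$ in $h-1$ factors is $K_{x_0x}K_{xx}^{h-2}r_x$, and no term uses it more often. Each factor is a nonconstant affine function on its simplex. So the degrees are $h$ and $h-1$. The two regimes use disjoint cells, which gives $k=2\{h+(S-1)(h-1)\}=2(h-1)S+2$.

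\emph{Row 5.} Under the constant regime $a$, the chain stays from the second period onward in the $J$ states whose treatment component is $a$. The argument for row 1 applies to these states, with $\gamma=1$ and $x_0$ among them. The two regimes use disjoint sets of states, so as in row 2 the denominator is the product of the two determinants. Thus $k_x=1$ for all $x$, and $k=S=2J$.

In rows 1, 2, 3 and 5 some $k_{xa}$ equals one. In row 4 both $h$ and $h-1$ occur. The greatest common divisor is therefore one in every case, and $T^*=S(k-1)+1$ gives the last column. \qed

\end{document}
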